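# A Short Proof of the Self-directed Mistake Bound for Relations over Clustered Domains

Claude

*Autonomous unpublished manuscript*

Nakamura and Abe (2002, *J. Comput. System Sci.* **65**, 224–253) proved that an $n\times m$ binary matrix with at most $k$ row types and $l$ column types can be learned efficiently in the self-directed model with at most $kl+(n-k)\log k+(m-l)\log l$ mistakes. We give a short proof of this theorem, with $\log k$ improved to $\lfloor\log k\rfloor$. The learner reads the matrix row by row and needs neither $k$ nor $l$. In this order, predictions drawn from earlier rows and from earlier columns never conflict, so the two can be analyzed separately. We also recover the bound for the original algorithm SD-predict, and the bound $\prod_j k_j+\sum_j(n_j-k_j)\log k_j$ for $d$-ary relations.

*Key Words:* binary relation; self-directed learning; mistake bound; halving algorithm.

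## 1. INTRODUCTION

Goldman, Rivest, and Schapire [3] introduced the problem of predicting, one entry at a time, an $n\times m$ binary matrix with at most $k$ distinct rows. For a learner that chooses the order of the entries, they obtained the mistake bound $km+(n-k)\lfloor\log k\rfloor$. Nakamura and Abe [8] assumed in addition that there are at most $l$ distinct columns. Their main theorem [8, Theorem 3.1] provides an efficient learner, SD-predict, that makes at most

$$kl+(n-k)\log k+(m-l)\log l \tag{1}$$

mistakes. Such matrices were later studied under the name *biclustered matrices*, with an adversary choosing the order [4, 5]. We know of no proof of (1) other than the original one.

That proof alternates adaptively between pieces of rows and pieces of columns. It keeps a product of two partitions consistent with the observations, and it divides the mistakes into row costs and column costs. The costs are then summed by an induction that requires several cases and an optimization by calculus.

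Our proof rests on one observation. Suppose that the matrix is read row by row, that an earlier row agrees so far with the current row, and that an earlier column agrees so far with the current column. Then the two suggest the same value for the current entry. A single learner can therefore follow a row rule and a column rule simultaneously. We bound its mistakes in $n-k$ rows by halving, and in the other $k$ rows by counting runs. The only numerical step is a weighted average of two linear inequalities.

This proves (1) with a new learner. For completeness we then prove (1) for SD-predict itself, and we prove the $d$-ary version [8, Theorem 4.2]. The main proof depends on neither addition.

Several ingredients come from earlier work. The halving argument [6] was applied to rows in [3]. The potential $(u-h)\log h$, and the two linear estimates that we compare with it, come from Lemmas 3.1 and 3.2 of [8]. Our two lemmas are variants of those, proved here from scratch. Voting over a row and a column together appears in [1, 8]. Our column rule resembles the positional Burrows–Wheeler transform of Durbin [2], and our count of runs is analogous to the entropy bound on runs of Mäkinen and Navarro [7]. No result of these papers is assumed.

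## 2. PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. For $1\le k\le n$ and $1\le l\le m$, let $\mathcal M_{(k,l)}$ be the class of matrices $M:[n]\times[m]\to\{0,1\}$ with at most $k$ distinct rows and at most $l$ distinct columns. A *self-directed* learner chooses an unknown entry, predicts it, and is told its value. It continues until every entry is known, and we count its wrong predictions.

For the analysis only, fix a partition of the columns into exactly $l$ nonempty *clusters*, each consisting of identical columns. If there are fewer than $l$ distinct columns, some identical columns go into different clusters. Partition the rows into $k$ clusters in the same way. The smallest index in a cluster is its *representative*.

If $G\subseteq[m]$ is a union of $h$ clusters, its *potential* is

$$\Phi(G)=(|G|-h)\log h,$$

with $\Phi(\emptyset)=0$. A *split* divides $G$ into two unions of clusters, $G_0$ and $G_1$. For example, every row splits $G$ according to its values. We always write $h_b$ for the number of clusters in $G_b$, and $r_b=|G_b|-h_b$. The *drop* of the split is $\Delta=\Phi(G)-\Phi(G_0)-\Phi(G_1)$. It is zero if one part is empty, and otherwise

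$$\Delta=r_0\log\frac{h}{h_0}+r_1\log\frac{h}{h_1}\ \ge\ 0. \tag{2}$$

If we start with $[m]$ and split parts repeatedly, the drops telescope, so that

$$\sum\Delta\ \le\ \Phi([m])=(m-l)\log l. \tag{3}$$

The same definitions and bound apply to rows.

Section 3.1 contains the proof of the main theorem. Section 3.2 treats SD-predict, Section 4 treats $d$-ary relations, and Section 5 closes with a question.

## 3. LEARNING BINARY RELATIONS

### 3.1. Self-directed Learning in Row-Major Order

The analysis in [3] requires each row to be completed before the next is begun. As Nakamura and Abe point out, this cannot be arranged for rows and columns at once. We therefore use halving for the rows only, and predict from the columns by copying. The learner is shown in Fig. 1.

> **Algorithm Scan**
>
> Visit the entries row by row, from left to right. At entry $(i,j)$:
>
> - a row $i'<i$ *matches* if it agrees with row $i$ in columns $1,\dots,j-1$;
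> - a column $j'<j$ *matches* if it agrees with column $j$ in rows $1,\dots,i-1$.
>
> If some column matches, predict $M(i,j')$ for the rightmost matching column $j'$.
>
> Otherwise predict the majority value of $M(i',j)$ over the matching rows $i'$, counting identical rows once. Predict 0 if the vote is tied or empty.

**FIG. 1.** A row-major learner for binary relations.

Scan can be run in $O(nm)$ total time. It suffices to store the distinct completed rows in a binary trie with leaf counts, and to keep the columns grouped by their values in those rows.

**Theorem 3.1.** *On every $M\in\mathcal M_{(k,l)}$, Scan makes at most*

$$kl+(n-k)\lfloor\log k\rfloor+(m-l)\log l$$

*mistakes.*

*Proof.* We treat the two kinds of rows separately.

*The $n-k$ nonrepresentative rows.* If a row $i'$ and a column $j'$ both match at $(i,j)$, then

$$M(i,j')=M(i',j')=M(i',j). \tag{4}$$

So when Scan copies a column, all matching rows agree with its prediction. In every case, then, at least half of the distinct matching rows agree with the prediction, and a mistake eliminates them. At most $k$ distinct rows match at the start of row $i$. If row $i$ is not a representative, its representative is never eliminated. Hence there are at most $\lfloor\log k\rfloor$ mistakes in this row.

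*The $k$ representative rows.* At the start of any row $i$, group the columns by their values in rows $1,\dots,i-1$. Row $i$ splits each group $G$ into $G_0$ and $G_1$. Every entry of row $i$ in $G$, except the first, is predicted by copying the previous one. The number of mistakes on these entries is therefore at most the number $\rho$ of runs (maximal constant stretches) in their sequence of values. We claim that

$$\rho\le h+\Delta, \tag{5}$$

where $h$ is the number of clusters in $G$.

If one part is empty, then $\rho=1\le h$. Otherwise assume by symmetry that $h_0\le h_1$. Since $\rho\le|G|$, we have $\rho-h\le r_0+r_1$. Since runs alternate, $\rho\le2|G_0|+1=2r_0+2h_0+1$, which gives $\rho-h\le2r_0$ when $h_0<h_1$. Lemma 3.1 below now yields (5).

Sum (5) over all groups in the $k$ representative rows. The terms $h$ add up to $l$ in each row. The drops add up to at most $(m-l)\log l$ by (3), since the drops in the other rows are nonnegative. Thus the representative rows contain at most $kl+(m-l)\log l$ mistakes. ∎

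**Lemma 3.1.** *Consider a split with $1\le h_0\le h_1$. Suppose that $e\le r_0+r_1$, and also that $e\le2r_0$ if $h_0<h_1$. Then $e\le\Delta$.*

*Proof.* If $h_0=h_1$, then $\Delta=r_0+r_1$. Otherwise put $\beta=\log(h/h_1)\in(0,1)$. From $h^2\ge4h_0h_1$ we get $\log(h/h_0)\ge2-\beta$, and so by (2),

$$e\le\beta(r_0+r_1)+(1-\beta)\,2r_0=(2-\beta)r_0+\beta r_1\le\Delta. \qquad\square$$

The bound (1) is now established. Taking $l=m$ in Theorem 3.1 also gives exactly the bound $km+(n-k)\lfloor\log k\rfloor$ of [3], including the floor.

### 3.2. The Algorithm SD-predict

The theorem in [8] is stated for one particular learner, so we show that the bound holds for that learner too. SD-predict maintains a partition of the rows and a partition of the columns into *classes*, starting with one class each. A *cell* is the product of a row class and a column class, and a *segment* is a row or column of a cell. Each round proceeds as follows.

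1. Choose a segment $\{i\}\times J$ of a cell $I\times J$ that contains an unknown entry. Predict its unknown entries in turn, each by majority over the entries of the segment known at that moment. If none is known, use the value of the known entries of the cell. Guess if there are none of these either, or if the vote is tied.
2. Split $J$ by the values of row $i$.
3. If step 1 made a mistake, let $(i,j)$ be the first one. If the known entries of $I\times\{j\}$ include both values, predict the rest of this segment by majority in the same way, and split $I$ by the values of column $j$.

**Theorem 3.2** (Nakamura and Abe). *On every $M\in\mathcal M_{(k,l)}$, SD-predict makes at most $kl+(n-k)\log k+(m-l)\log l$ mistakes.*

*Proof.* Identical rows or columns are never separated, so classes are unions of clusters. Processing a segment means predicting its unknown entries and then splitting it into constant pieces. Later splits only subdivide these pieces. Hence:

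(A) Between the processing of segments, every known entry lies in a constant, completely known segment of its cell.

We also need the invariant that makes step 1 well defined:

(B) Between rounds, the known entries of each cell agree.

To check (B), consider a round in the cell $I\times J$. If the cell had no known entry, step 2 restores (B) and step 3 does nothing. Otherwise, say its known entries were 0. If $\{i\}\times J$ contains no 1, there is no mistake and (B) persists. If it contains a 1, then the first mistake $(i,j)$ has value 1. After the round, all known 1s of $I\times J$ lie in the cell $C$ containing $(i,j)$, and neither row $i$ nor column $j$ has a known 0 in $C$. Every segment of $C$ meets row $i$ or column $j$, so by (A), $C$ has no known 0. This proves (B).

A *block* is the product of a row cluster and a column cluster. Call the first revealed entry of each block *fresh*. There are $kl$ fresh entries. For each processed segment $S$, let $F$ be the set of entries predicted while processing it. By (3) and its analogue for rows, it suffices to show that

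$$\#\{\text{mistakes in }F\}-\#\{\text{fresh entries in }F\}\le\Delta, \tag{6}$$

where $\Delta$ is the drop of the split made by $S$.

If $S$ is constant, it arose in step 1, and only the first prediction can be wrong. In that case, by (B), the cell had no known entry with the correct value. The mispredicted entry is then fresh, and (6) holds.

Now let $S$ be nonconstant, say $S=\{i\}\times J$; the column case is symmetric. List $S$ in the order in which its entries are revealed, so that $F$ is a suffix, and mark the first entry from each column cluster. We claim that every marked entry $(i,j)\in F$ is fresh. Otherwise an entry $(i',j')$ of its block was revealed earlier. Since $(i,j)$ is marked, $(i',j')$ lies outside $S$, so it was known before $S$ was processed. By (A), either $\{i'\}\times J$ is constant, or $(i,j')$ was known at that time too. The first is impossible because rows $i$ and $i'$ are identical, and the second because $(i,j)$ is marked. This proves the claim, and (6) follows from the next lemma. ∎

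**Lemma 3.2.** *Consider a split of $G$ into nonempty parts, and give the members of $G_b$ the label $b$. List $G$ in any order and mark one member of each cluster. Suppose that each member of a suffix $F$ is predicted by a label held by at least half of the members before it. Then*

$$\#\{\text{mistakes in }F\}-\#\{\text{marked members of }F\}\le\Delta.$$

*Proof.* Assume $h_0\le h_1$, and let $e_b$ be the contribution of $F\cap G_b$ to the left side. Only unmarked members contribute positively, so $e_b\le r_b$. By Lemma 3.1 it remains to show that $e_1\le r_0$ when $h_0<h_1$.

This is clear if $F\cap G_1$ contains no mistake. Otherwise let its last mistake occur at the $t$th member of $G_1$. The first $t$ members of $G_1$ include all mistakes in $F\cap G_1$ and all marked members of $G_1\setminus F$, so $e_1+h_1\le t$. The prediction at the $t$th member was 0, so $t-1\le|G_0|=h_0+r_0$. Hence $e_1\le r_0+h_0+1-h_1\le r_0$. □

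## 4. LEARNING GENERAL $d$-ARY RELATIONS

Let $M:[n_1]\times\dots\times[n_d]\to\{0,1\}$. A *$j$-submatrix* is obtained by fixing the $j$th coordinate, and a *$j$-line* by fixing all the others. Suppose that $M$ has at most $k_j\le n_j$ distinct $j$-submatrices for each $j$. As in Section 2, partition each $[n_j]$ into exactly $k_j$ clusters of indices with identical submatrices. Write $x[j\to a]$ for the entry obtained from $x$ by changing its $j$th coordinate to $a$.

Identity (4) survives in any dimension. The learner in Fig. 2 uses it with a majority vote in every direction.

> **Algorithm Vote-scan**
>
> Visit the entries in lexicographic order $\prec$.
>
> For $a<x_j$, call $x[j\to a]$ a *$j$-voter* for $x$ if $M(z[j\to a])=M(z)$ for every $z\prec x$ with $z_j=x_j$.
>
> Predict $M(x)$ by majority over the values of all voters for $x$. Predict 0 if the vote is tied or empty.

**FIG. 2.** A lexicographic learner for $d$-ary relations.

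Every entry consulted precedes $x$, and the running time is polynomial in the size of $M$.

**Theorem 4.1.** *Vote-scan makes at most $\prod_{j=1}^dk_j+\sum_{j=1}^d(n_j-k_j)\log k_j$ mistakes.*

*Proof.* We use two facts about voters.

(a) If $x_j$ is not a representative, then $x$ has a $j$-voter with the correct value. Indeed, we may replace $x_j$ by its representative.

(b) If $y=x[i\to a]$ is an $i$-voter and $z=x[j\to b]$ is a $j$-voter, with $i\ne j$, then

$$M(y)=M(y[j\to b])=M(z[i\to a])=M(z).$$

Thus, if $x$ has voters in two directions, all its voters agree.

Call an entry *principal* if all its coordinates are representatives. There are $\prod_jk_j$ principal entries. The *excess* of a set of entries is its number of mistakes minus its number of principal entries. Call $x$ *$j$-contested* if its $j$-voters include both values.

If $x$ is contested in no direction, its voters all agree by (b). By (a), it can then be mispredicted only if it is principal. These entries therefore have excess at most zero. It remains to show that, for each $j$, the $j$-contested entries have excess at most $(n_j-k_j)\log k_j$.

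By (b), a $j$-contested entry $x$ has voters in no other direction. So it is contested in only one direction, and it is predicted by majority over its $j$-voters. By (a), it is principal exactly when $x_j$ is a representative.

Consider the $j$-lines in lexicographic order of their fixed coordinates. For each line $L$, group $[n_j]$ by the values on the preceding lines. Then $L$ splits each group $G$, and the $j$-voters of an entry of $L$ are precisely the earlier entries of $L$ in its group. The $j$-contested entries of $L$ in $G$ thus form a suffix, which is empty unless both parts of the split are nonempty. Lemma 3.2, with the representatives marked, bounds the excess of this suffix by the drop of the split. As in (3), these drops sum to at most $(n_j-k_j)\log k_j$. ∎

## 5. CONCLUDING REMARKS

The self-directed upper bounds of [8] require no adaptive choice of entries: the lexicographic order serves for every target. For binary relations, transposing the matrix puts the floor in Theorem 3.1 on $\log l$ instead of $\log k$. Our argument does not give both floors at once, and it would be interesting to determine the best possible pairs of coefficients of $n$ and $m$.
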